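# Exact rates in the nonstandard functional law for the increments of the quantile process

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $V_n$ be the empirical quantile function of $n$ independent uniform observations, and let $c_n=na_n/\log n\to c\in(0,\infty)$. Deheuvels and Mason (1992) showed that the rescaled increments of $V_n$ over windows of length $a_n$ cluster on a set $\Gamma_c$ of monotone functions, and cover it, in the Lévy metric. We determine how far this law extends to the Skorohod $J_1$ distance and to the uniform distance on $[0,1]$, with $\Gamma_{c_n}$ as the target. Almost surely, the Skorohod clustering error is asymptotic to $(2\omega/c)^{1/2}(\log n\log\log n)^{-1/2}$, where $\omega e^\omega=1/e$, and the Skorohod covering error is asymptotic to $(2c\log n)^{-1/2}$. The uniform clustering error is asymptotic to $\kappa(\log n)^{-1/2}$, where $\kappa$ is defined by a packing problem and does not depend on $c$. The uniform covering error tends to $1/3$.

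*AMS subject classifications.* Primary 60F15, 60F17; secondary 60F10, 62G30.

*Key words and phrases.* Quantile processes, Erdős–Rényi laws, clustering rates, covering rates, Skorohod distance, taut strings.

## 1. Introduction

Let $U_{1,n}<\dots<U_{n,n}$ be the order statistics of the first $n$ terms of an i.i.d. sequence of uniform $(0,1)$ variables. Put $U_{0,n}=0$ and $V_n(t)=U_{\lceil nt\rceil,n}$. Our only assumption on the constants $0<a_n<1$ is

$$c_n:=na_n/\log n\to c\in(0,\infty).\tag{S}$$

For $0\le t\le1-a_n$, we study the functions

$$v_n(t;s)=\frac n{\log n}\big(V_n(t+sa_n)-V_n(t)\big),\qquad 0\le s\le1.$$

Write $l(z)=z-1-\log z$. Let $\Gamma_c$ consist of the nondecreasing left-continuous functions $g$ on $[0,1]$ with $g(0)=0$ and

$$g_S(1)+c\int_0^1 l(\dot g(s)/c)\,ds\le1,$$

where $g_S$ is the singular part of $g$ and $\dot g$ is its Lebesgue derivative. Our starting point is Theorem 2.2 of Deheuvels and Mason (1992), together with their Remark 2.4.

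**THEOREM A.** *Under (S), the Hausdorff distance, for the Lévy metric, between $\{v_n(t;\cdot):0\le t\le1-a_n\}$ and $\Gamma_c$ tends to zero almost surely.*

In Theorem A the functions also carry a value at $1+$. We consider their restrictions to $[0,1]$.

The other functional laws proved in that paper hold in the uniform norm. Theorem A is the exception, and $\Gamma_c$ is the only one of their limit sets that contains discontinuous functions. We ask whether its metric can be strengthened, and at what cost in speed. With $\|\cdot\|$ the supremum norm, let

$$d_U(f,g)=\|f-g\|,\qquad d_S(f,g)=\inf_\lambda\max\{\|\lambda-\mathrm{id}\|,\ \|f-g\circ\lambda\|\},$$

where $\lambda$ runs over the increasing homeomorphisms of $[0,1]$. The clustering and covering errors for a distance $d$ are

$$\mathrm{Out}_n(d)=\sup_t\inf_{g\in\Gamma_{c_n}}d(v_n(t;\cdot),g),\qquad \mathrm{In}_n(d)=\sup_{g\in\Gamma_{c_n}}\inf_t d(v_n(t;\cdot),g).$$

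We use $c_n$ in place of $c$ because (S) prescribes no speed of convergence; see Section 4.1.

Rates are well studied when the limit is the Strassen set. Grill (1992) and Talagrand (1992) found the clustering exponent $2/3$ in Strassen's law. Berthet (1997) obtained the bound $O((\log(1/a_n))^{-2/3})$ for sufficiently long increments of the empirical process. Related rates are in Berthet (2005, 2010) and Varron (2012). These results concern Gaussian ranges and do not apply under (S).

For the range (S), functional Erdős–Rényi laws are given by Deheuvels (1991). The underlying large deviation principle is due to Lynch and Sethuraman (1987), and it has versions for Skorohod-type metrics [see Mogulskii (1993), and the account of the work of Borovkov and Mogulskii in Vysotsky (2019)]. These are first-order statements. We know of no published rate for Theorem A.

Let $\omega=0.2784\ldots$ be the root of $\omega e^\omega=1/e$. We prove that under (S), almost surely, the errors behave as follows.

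| | $\mathrm{Out}_n$ | $\mathrm{In}_n$ |
|---|---|---|
| $d_S$ | $\sim(2\omega/c)^{1/2}(\log n\,\log\log n)^{-1/2}$ | $\sim(2c\log n)^{-1/2}$ |
| $d_U$ | $\sim\kappa(\log n)^{-1/2}$ | $\to1/3$ |

Thus both halves of Theorem A survive for $d_S$, and exactly one survives for $d_U$. None of the rates has the Gaussian exponent $2/3$, although the Lévy clustering error is $O((\log n)^{-2/3}\log\log n)$. The lower bounds for clustering come from windows that begin with a stretch of length about $n^{-1}\log n$ containing only $(\log n)^{1/2+o(1)}$ observations.

Section 2 treats clustering, Section 3 treats covering, and Section 4 draws consequences.

Several ideas in the proofs come from elsewhere. Our approximating functions are taut strings, whose link with functional laws is pointed out by Lifshits and Setterqvist (2015). We bound their cost by mixtures of likelihood ratios, as in universal coding [Shtarkov (1987)]. The use of optimality conditions to make a discretization error quadratic is akin to an argument of Baby and Wang (2021). The density (2.8) is the spacing law of the one-dimensional model of Widom and Rowlinson (1970), and the recursion in Lemma 2.4 is modeled on Rényi (1958).

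## 2. Rates of clustering

Let $r>0$ and $x=(x_1,\dots,x_m)$ with $x_1<\dots<x_m$. Call intervals $[A_i,B_i]\subset[x_i-r,x_i+r]$ an *$r$-packing* for $x$ if $\mu_i:=B_i-A_i>0$ and $B_{i-1}\le A_i$. One example is $A_i=x_i-r+2r(i-1)/m$ with $\mu_i=2r/m$. Set

$$\Psi_r(x)=\min\Big\{-\sum_{i=1}^m(1+\log\mu_i)\Big\},\tag{2.1}$$

the minimum being over all $r$-packings. With $Z_0=1$, let

$$Z_m(H)=\int_{0<x_1<\dots<x_m<H}e^{\Psi_1(x)}\,dx,\qquad Z(H)=\sum_{m\ge0}Z_m(H).\tag{2.2}$$

**THEOREM 2.1.** *Under (S),*
$$\lim_{n\to\infty}(\log n\,\log\log n)^{1/2}\,\mathrm{Out}_n(d_S)=(2\omega/c)^{1/2}\quad a.s.$$

**THEOREM 2.2.** *The limit $\kappa=\lim_{H\to\infty}(H^{-1}\log Z(H))^{1/2}$ exists, and $\omega\le\kappa^2\le1+\omega$. Under (S),*
$$\lim_{n\to\infty}(\log n)^{1/2}\,\mathrm{Out}_n(d_U)=\kappa\quad a.s.$$

We first change scale. From now on $L=\log n$, $k=na_n$ and $n$ is large. All $O$ and $o$ terms are uniform in the windows and functions considered.

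Let $\mathcal G(T)$ be the set of nondecreasing left-continuous $G$ on $[0,T]$ with $G(0)=0$. Define the cost

$$I(G)=G_S(T)+\int_0^Tl(\dot G)=G(T)-\int_0^T(1+\log\dot G).$$

Then $g\in\Gamma_{c_n}$ if and only if $G(u)=Lg(u/k)$ belongs to $\mathcal G(k)$ and $I(G)\le L$. Since $l\ge0$,

$$I(G)\ge G(u+)-\int_0^u(1+\log\dot G),\qquad u<T.\tag{2.3}$$

For $z,\rho>0$ and $0<\delta\le1$, we have

$$-1-\log z\ge\log\rho-\rho z,\tag{2.4}$$

$$-1-\log z\le\log\rho-\rho z+\delta^2\quad\text{if }1\le\rho z\le e^\delta.\tag{2.5}$$

Extend the order statistics by $U_{i+n+1,n}=U_{i,n}+1$, and put $X_{j,i}=n(U_{j+i,n}-U_{j,n})$. A window $t$ has *index* $j=\lceil nt\rceil$ and *phase* $\theta=j-nt\in[0,1)$. Its rescaled increment is

$$X^t(u):=Lv_n(t;u/k)=X_{j,\lceil u-\theta\rceil},\qquad0\le u\le k.$$

For an increasing vector $x$, we write $x_0=0$ and $h_i=x_i-x_{i-1}$. Let $P_m$ be the law of the first $m$ partial sums $S_1,\dots,S_m$ of independent standard exponential variables. Its density on $0<x_1<\dots<x_m$ is $e^{-x_m}$.

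**LEMMA 2.1.** *Let $G\in\mathcal G(T)$ with $T=O(L)$ and $I(G)\le L+b$, where $0\le b\le L/2$. Then $G(T)=O(L)$ and $\int_0^T\log\dot G=O(L)$. Moreover, some $G'\in\mathcal G(T)$ satisfies $I(G')\le L-b$ and $\|G-G'\|=O(b)$.*

PROOF. By (2.4) with $\rho=1/2$, we have $I(G)\ge G(T)/2-T\log2$. This gives the first two claims. Since $I$ is convex and $I(\mathrm{id})=0$, we may take $G'=(1-2b/L)G+(2b/L)\,\mathrm{id}$. □

The next two lemmas convert estimates under $P_m$ into almost sure statements.

**LEMMA 2.2.** *Fix $K>1$. Let $M_m\ge0$ be Borel functions with $\int M_m\,dP_m\le m^3$ for all large $m$. There are constants $\alpha_n=1+O(L^{-3})$ such that almost surely, for all large $n$, all $j$ and all $L/K\le m\le KL$, the vector $x=\alpha_n(X_{j,1},\dots,X_{j,m})$ satisfies*

$$m\,l(x_m/m)\le4L\quad\text{and}\quad\log M_m(x)\le L+L^{1/3}.\tag{2.6}$$

*In particular, $x_m/L$ is bounded away from $0$ and $\infty$, and $\max_i|x_i-X_{j,i}|\to0$.*

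PROOF. By periodicity, we may assume $0\le j\le n$. Since uniform spacings are exchangeable, $(X_{j,i})_{i\le m}$ has the law of $(nU_{i,n})_{i\le m}$. On $\{x_m\le L^2\}$ its density is at most $(1-x_m/n)^{n-m}\le2e^{-x_m}$. The binomial Chernoff bounds give
$$P\big(m\,l(X_{j,m}/m)>3L\big)\le2n^{-3}.$$
The first inequality in (2.6) follows by the Borel–Cantelli lemma.

Let $n_q=\lceil\exp(q^{1/4})\rceil$ and $L_q=\log n_q$. For $n_{q-1}<n\le n_q$, set $\alpha_n=n_q/n$, which is ultimately at most $1+L_q^{-3}$. Let $\mathcal E_n$ be the event that, for some $j$ and some $L_q/(2K)\le m\le KL_q$, the vector $x$ has $x_m\le L_q^2$ and $M_m(x)>n_qL_q^{12}$. Markov's inequality gives $P(\mathcal E_{n_q})=O(L_q^{-8})=O(q^{-2})$.

Suppose that $\mathcal E_n$ occurs, and condition on the first $n$ observations. The points that produce $x$ span, modulo 1, an arc of length at most $L_q^2/n_q$. With probability at least $1-1/L_q$, the next $n_q-n$ observations miss this arc, and then $\mathcal E_{n_q}$ occurs. Decomposing according to the first such $n$ yields

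$$P\Big(\bigcup_{n_{q-1}<n\le n_q}\mathcal E_n\Big)\le2P(\mathcal E_{n_q}).$$

This is summable in $q$. □

**LEMMA 2.3.** *Fix $K>1$. For each $n$, take a nonrandom family of at most $\exp(L^2)$ Borel sets $\Omega\subset[0,KL]^m$, with $m=m(\Omega)\le KL$ and $P_m(\Omega)\ge\exp(-L+L^{1/3})$. Almost surely, for all large $n$ and each $\Omega$ in the family, there are $1\le j\le n/2$ and $x\in\Omega$ with $\max_{i\le m}|X_{j,i}-x_i|\le1$.*

PROOF. For fixed $n$, represent $U_{i,n}$ as $S_i/S_{n+1}$. The vectors $(S_{j+i}-S_j)_{i\le m}$, for $j=m,2m,\dots$, are independent with law $P_m$. The probability that some $\Omega$ contains none of those with $j\le n/2$ is at most $\exp(L^2-e^{L^{1/3}}/(3KL))$. Both this bound and $P(|n/S_{n+1}-1|>n^{-1/3})$ are summable in $n$. □

The functions $M_m$ will be mixtures with the following weights. Let $\delta=m^{-1/3}$. For a finite sequence $\phi$ in $\delta\mathbb Z$, with first term $\phi_*$ and total variation $\mathrm{Var}\,\phi$, put

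$$w(\phi)=\exp\big(-|\phi_*|-\delta^{-1}(\log m)\,\mathrm{Var}\,\phi\big).$$

The sum of $w$ over the sequences of a given length at most $m$ is bounded by $\coth(\delta/2)\,(1+2/(m-1))^{m-1}$, which is at most $m$ for large $m$. If $\min\phi\le\log m$ and $\max\phi\ge-\log m$, then

$$-\log w(\phi)\le\log m+2m^{1/3}(\log m)\,\mathrm{Var}\,\phi.\tag{2.7}$$

We also need a family of densities. Given $r,\rho>0$, define $\gamma=\gamma(\rho)>0$ by $\gamma e^{\gamma r}=\rho e^{-\rho r}$, and let

$$f_\rho(h)=\rho\exp\big(-\rho\min(h,2r)-\gamma h\big),\qquad h>0.\tag{2.8}$$

Since $e^{-r(\rho+\gamma)}=\gamma/\rho$,

$$\int_0^\infty f_\rho=\frac{\rho(1-\gamma^2/\rho^2)}{\rho+\gamma}+\frac\gamma\rho=1.$$

Since $ze^{-z}\le1/e$, we have $\gamma(\rho)\le\omega/r$, with equality at $\rho=1/r$. This is the source of the constant $\omega$.

**PROOF OF THEOREM 2.1.** Throughout this proof, $y_i=\min(h_i,2r)$.

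STEP 1 (lower bound). Let $0<\beta<(2\omega/c)^{1/2}$, and set
$$r=\beta(L/\log L)^{1/2},\qquad \tau=c_nr,\qquad b=r+\tau\log r+2.$$
Fix a small $\varepsilon>0$. The density $f_{1/r}$ is a dilation by $r$ of a fixed density, with mean $\bar h$ say. Take $m=\lfloor(1-\varepsilon)L/(r\bar h)\rfloor$ and $\Psi^*(x)=-m\log r-r^{-1}\sum_{i\le m}y_i$. Let $\Omega$ be the set of increasing vectors $(x_1,\dots,x_{m+1})$ with $x_1>0$ and

$$(1-2\varepsilon)L\le x_m\le L,\qquad0<x_{m+1}+\Psi^*(x)-L-b\le1.$$

Observe that $e^{\Psi^*(x)}=e^{\omega x_m/r}\prod_{i\le m}f_{1/r}(h_i)$. We integrate out $x_{m+1}$ and apply the law of large numbers under $f_{1/r}$. This gives

$$P_{m+1}(\Omega)\ge\tfrac12(1-e^{-1})\exp\big(-L-b+(1-2\varepsilon)\omega L/r\big).$$

Here $b\sim(c\beta/2)(L\log L)^{1/2}$ and $L/r=\beta^{-1}(L\log L)^{1/2}$. For small $\varepsilon$, Lemma 2.3 therefore supplies an index $j$ and a vector $x\in\Omega$.

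Suppose that $d_S(v_n(j/n;\cdot),g)<(r-1)/L$ for some $g\in\Gamma_{c_n}$. Then there is a homeomorphism $\lambda$ of $[0,k]$ with $\|\lambda-\mathrm{id}\|\le\tau$ and $|G(\lambda(u))-x_{\lceil u\rceil}|\le r$ on $(0,m+1]$. The intervals $[G(\lambda(i-1)+),G(\lambda(i))]$, $i\le m$, do not overlap and lie in $\bigcup_{i\le m}[x_i-r,x_i+r]$. Hence $\int_0^{\lambda(m)}\dot G\le2r+\sum_{i\le m}y_i$. By (2.3), and (2.4) with $\rho=1/r$,

$$I(G)\ge x_{m+1}-r-(m+\tau)\log r-2-r^{-1}\sum_{i\le m}y_i=x_{m+1}+\Psi^*(x)-b>L.$$

This is a contradiction. Thus $\mathrm{Out}_n(d_S)\ge(r-1)/L$ ultimately.

STEP 2 (an approximating function). Let $\beta>(2\omega/c)^{1/2}$. For each $m$, put $r=\beta(m/(c\log m))^{1/2}$ and $\tau=cr$, and define

$$M_m(x)=e^{x_m}1_{\{h_1\le m^2\}}\sum_{\phi=(\phi_2,\dots,\phi_m)}w(\phi)\prod_{i=2}^mf_{\exp\phi_i}(h_i).$$

Its $P_m$-integral is at most $m^3$. Consider a window with index $j$ and phase $\theta$. Let $m=\lceil k-\theta\rceil$, and take $x$ from Lemma 2.2.

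Among all $1=u_1\le u_2\le\dots\le u_m=m$ with $|u_i-i|\le\tau$, choose those that minimize

$$\Phi=\sum_{i=2}^m\Delta_i(\log\rho_i-1),\qquad\Delta_i=u_i-u_{i-1},\quad\rho_i=\Delta_i/y_i.$$

Every $\Delta_i$ is positive, because $z\log z$ has derivative $-\infty$ at $0$. Define $G\in\mathcal G(m)$ as follows. On $[0,1]$, let $G(u)=u+h_11_{\{u>\theta\}}$. On $[u_{i-1},u_i]$, give $G$ slope $1/\rho_i$ and a jump $h_i-y_i$ at the midpoint $z_i$. With $z_1=\theta$ and $z_{m+1}=m$, we have

$$G\le1\text{ on }[0,z_1],\qquad|G-x_i|\le r+1\text{ on }(z_i,z_{i+1}].\tag{2.9}$$

The cost of $G$ is

$$I(G)=x_m+\Phi=h_1+\sum_{i=2}^m\{h_i-y_i\rho_i(1-\log\rho_i)\},\tag{2.10}$$

and each term of the last sum is nonnegative.

We have $\partial\Phi/\partial u_i=\log\rho_i-\log\rho_{i+1}$. So $u_i=i+\tau$ if $\rho_i<\rho_{i+1}$, and $u_i=i-\tau$ if $\rho_i>\rho_{i+1}$. Put $\phi_i=\delta\lceil\delta^{-1}\log\rho_i\rceil$. Rounding is monotone, and therefore

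$$\sum_{i=2}^m\phi_i(\Delta_i-1)=\sum_{i=2}^{m-1}(u_i-i)(\phi_i-\phi_{i+1})=-\tau\,\mathrm{Var}\,\phi.$$

Together with (2.5), this yields

$$\Phi\le\sum_{i=2}^m(\phi_i-e^{\phi_i}y_i)-\tau\,\mathrm{Var}\,\phi+m\delta^2.$$

Lemma 2.2, applied also to $(j+1,m-1)$, shows that $\sum_{i\ge2}y_i$ is at least 3 and is $O(m)$. Since $\sum\Delta_i=m-1$, we get $\min\phi\le\log m$ and $\max\phi\ge-O(1)$. Now keep the single term $\phi$ in $M_m$, and use (2.6) and (2.7). We obtain

$$I(G)\le L+O(L^{1/3})+\sum_{i=2}^m\gamma(e^{\phi_i})h_i-(\tau-2m^{1/3}\log m)\,\mathrm{Var}\,\phi.\tag{2.11}$$

STEP 3 (upper bound). Call $i$ *sparse* if $e^{\phi_i}\le r^{-1}\log^2m$. Since $\gamma(\rho)\le\rho e^{-\rho r}$, the other indices contribute $o(1)$ to the sum in (2.11). If no index is sparse, it follows that $I(G)\le L+O(L^{1/3})$.

If some index is sparse, then $\mathrm{Var}\,\phi\ge(\frac12-o(1))\log m$. By (2.10), the $h_i$ with $i$ sparse sum to at most $(1+o(1))I(G)$. Hence

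$$I(G)\Big(1-\frac{\omega+o(1)}r\Big)\le L-\big(\tfrac12-o(1)\big)\tau\log m.$$

As $c\beta/2>\omega/\beta$, this forces $I(G)\le L$.

In either case, set $\tilde G(u)=G(mu/k)$ on $[0,k]$. Since $|m-k|<1$ and $\int\log\dot G=O(L)$, we have $I(\tilde G)=I(G)+O(1)$. Let $\lambda$ be the piecewise linear homeomorphism of $[0,k]$ that sends $\theta+i-1$ to $kz_i/m$ for $1\le i\le m$. Then $\|\lambda-\mathrm{id}\|\le\tau+O(1)$, and (2.9) gives $\|X^t-\tilde G\circ\lambda\|\le r+2$.

By Lemma 2.1, a displacement of $O(L^{1/3})$ reduces the cost to at most $L$. Therefore $\mathrm{Out}_n(d_S)\le(\beta+o(1))(L\log L)^{-1/2}$. □

We turn to the uniform distance. Moving one endpoint, or one common endpoint, shows that a minimizer in (2.1) satisfies

$$\begin{aligned}B_{i-1}&=x_{i-1}+r&&\text{if }B_{i-1}<A_i\text{ or }\mu_{i-1}<\mu_i,\\A_i&=x_i-r&&\text{if }B_{i-1}<A_i\text{ or }\mu_{i-1}>\mu_i.\end{aligned}\tag{2.12}$$

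It also has $A_1=x_1-r$ and $B_m=x_m+r$. The function $\Psi_r$ is translation invariant, and $\Psi_r(x)=\Psi_1(x/r)-m\log r$.

**LEMMA 2.4.** *The limit $\kappa$ exists, and $\omega\le\kappa^2\le1+\omega$.*

PROOF. A packing restricts to a packing of any subconfiguration. Thus $\Psi_1$ is superadditive under concatenation, and $Z(H+H')\ge Z(H)Z(H')$. By Fekete's lemma, $\kappa^2$ exists in $[0,\infty]$. For $p>0$, put

$$Q(p)=p\int_0^\infty e^{-pH}Z(H)\,dH=1+\sum_{m\ge1}\int_{0<x_1<\dots<x_m}e^{\Psi_1(x)-px_m}\,dx.\tag{2.13}$$

This is finite for $p>\kappa^2$ and infinite for $p<\kappa^2$.

By (2.4), $\Psi_1(x)\ge-\sum\mu_i\ge-2-\sum\min(h_i,2)$. Comparison with (2.8) for $r=\rho=1$ shows that each term of $Q(\omega)$ is at least $e^{-2}$. Hence $\kappa^2\ge\omega$.

For the upper bound, take a unit Poisson process on $\mathbb R\times(0,\infty)$. Let $T(y)$ be the least height of a point whose abscissa is within distance 1 of $y$. Consider a minimizing 1-packing and a fixed $i$. By (2.12), the maximal chain of abutting intervals around the $i$th, all of length at most $\mu_i$, covers $[x_i-1,x_i+1]$. Therefore

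$$\bigcup_i[x_i-1,x_i+1]\times(0,1/\mu_i]\ \subset\ \bigcup_i[A_i,B_i]\times(0,1/\mu_i].$$

The set on the right has area $m$, so $E\prod T(x_i)\ge e^{-m}\prod\mu_i^{-1}=e^{\Psi_1(x)}$. It follows that $Z(H)\le\psi(H+2)$, where $\psi(z)=E\exp\int_1^{z-1}T$ for $z>2$ and $\psi=1$ on $[0,2]$.

For $z>2$, the lowest point above $[0,z]$ has a uniform abscissa and an independent exponential height $\zeta$, with $Ee^{(z-2)\zeta}=z/2$. This point splits $[0,z]$ into two intervals. The integral $\int_1^{z-1}(T-\zeta)$ is then the sum of two conditionally independent integrals of the original kind, one for each interval.

Continue splitting all intervals longer than 2. The procedure terminates almost surely. Let $\psi_j$ be the expectation defining $\psi$, restricted to termination within $j$ generations. Then $\psi_j\uparrow\psi$, $\psi_0=1_{[0,2]}$, and

$$\psi_{j+1}(z)=(1-z/2)^++\tfrac12(\psi_j*\psi_j)(z).$$

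Take Laplace transforms at $p=1+\omega$. Since $e^{-p}=p-1$, the transform of $(1-z/2)^+$ is
$$\frac1p-\frac{1-e^{-2p}}{2p^2}=\frac12.$$
Thus $\hat\psi_{j+1}=(1+\hat\psi_j^2)/2$. As $\hat\psi_0\le1$, we get $\hat\psi\le1$. Hence $Q(1+\omega)<\infty$. □

**PROOF OF THEOREM 2.2.**

STEP 1 (lower bound). Let $0<\beta<\kappa$, $\beta^2<p<\kappa^2$ and $r=\beta L^{1/2}$. Fix $H>0$ and $J$ with $\sum_{m\le J}Z_m(H)\ge e^{pH}$. Let $N=\lfloor(L-L^{2/3})/(rH)\rfloor$. Concatenating $N$ blocks shows that some $1\le m\le JN$ has
$$Z_m(NH)\ge e^{pNH}/(JN+1).$$
For this $m$, the bounds $-m(1+\log2r)\le\Psi_r\le m\log m$ give $\Psi_r=o(L^{2/3})$. Let $\Omega$ be the set of increasing vectors with $x_1>0$ and

$$x_m\le rNH,\qquad0<x_{m+1}+\Psi_r(x_1,\dots,x_m)-L-r\le1.$$

Integrating out $x_{m+1}$ and rescaling, we find

$$P_{m+1}(\Omega)=(1-e^{-1})e^{-L-r}Z_m(NH)\ge\exp\big(-L+(p/\beta-\beta-o(1))L^{1/2}\big).$$

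Take $j$ and $x\in\Omega$ from Lemma 2.3. Suppose that $G$ has finite cost and $\|G-X^{j/n}\|\le r-1$. Then the intervals $[G((i-1)+),G(i)]$, $i\le m$, form an $r$-packing. By (2.3) and Jensen's inequality on each $(i-1,i]$,
$$I(G)\ge x_{m+1}-r+\Psi_r(x_1,\dots,x_m)>L.$$
Thus $\mathrm{Out}_n(d_U)\ge(r-1)/L$ ultimately.

STEP 2 (the mixture). Let $\beta>\kappa$. Choose $0<\varepsilon<1/2$ and $p$ with $\kappa^2<p<(1-\varepsilon)^3\beta^2$. Take $m=\lfloor KL\rfloor$, where $K>c+1$ is so large that (2.6) forces $|x_m-m|\le\varepsilon m$. Put $r=\beta(m/K)^{1/2}$ and $r'=(1-\varepsilon)r$.

Let $s$ be a point of the grid $e^{\delta\mathbb Z}$ in $[m^{-1/8}/2,m^{-1/16}]$. Let $\phi\in(\delta\mathbb Z)^m$ have all its terms at least $\log s$. Call $i$ *low* if $\phi_i=\log s$, and *high* otherwise. A *run* is a maximal interval $\{a,\dots,b\}$ of low indices. Define

$$F_{s,\phi}(x)=\prod_{i\text{ high}}\exp(\phi_i-e^{\phi_i}h_i)\ \prod_{\text{runs}}\frac{\exp\big(\Psi_{r'}(x_a,\dots,x_b)-p(x_b-x_{a-1})/r'\big)}{Q(p)}.$$

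The factors involve disjoint sets of spacings, so (2.13) gives $\int F_{s,\phi}\,dx\le1$. There are fewer than $m$ values of $s$. Hence Lemma 2.2 applies to
$$M_m(x)=e^{x_m}\sum_{s,\phi}w(\phi)F_{s,\phi}(x).$$
Let $x$ be the vector that it assigns to a given window.

STEP 3 (an approximating function). Minimize (2.1) under the extra constraints $A_1\ge0$ and $B_m\le x_m$. The choice $[x_i-\min(h_i,r),x_i]$ shows that this is feasible. The minimizer satisfies (2.12), $A_1=(x_1-r)^+$ and $B_m=x_m$. Put $B_0=0$. Let $G\in\mathcal G(m)$ rise linearly from $A_i$ to $B_i$ on $(i-1,i]$. Then

$$I(G)=x_m-\sum(1+\log\mu_i)=\sum(A_i-B_{i-1})+\sum l(\mu_i).\tag{2.14}$$

Let $\sigma_i$ be the least grid point not below $1/\mu_i$, and let $\sigma_0=\sigma_1$. Set $\nu_i=0$ if $A_i>B_{i-1}$, and $\nu_i=\min(\sigma_{i-1},\sigma_i)$ otherwise. For nondecreasing $\chi$ with $\chi(0)=0$, let $W(\chi)$ be the total variation of the sequence
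$$\chi(\nu_1),\chi(\sigma_1),\dots,\chi(\nu_m),\chi(\sigma_m).$$
By (2.12), for $i\ge2$,

$$\chi(\sigma_{i-1})(B_{i-1}-x_{i-1})+\chi(\sigma_i)(x_i-A_i)=\chi(\nu_i)h_i+r\{\chi(\sigma_{i-1})+\chi(\sigma_i)-2\chi(\nu_i)\}.$$

Similarly, $\chi(\sigma_1)(x_1-A_1)=\chi(\nu_1)h_1+r\{\chi(\sigma_1)-\chi(\nu_1)\}$. Adding these relations gives

$$\sum\chi(\sigma_i)\mu_i=\sum\chi(\nu_i)h_i+rW(\chi).\tag{2.15}$$

Write $W=W(\mathrm{id})$. From (2.5), (2.14) and (2.15),

$$I(G)\le x_m+\sum(\log\sigma_i-\nu_ih_i)-rW+m^{1/3}.\tag{2.16}$$

STEP 4 (cutting at a level). Let $N(s)=W(1_{(s,\infty)})$, so that $W=\int_0^\infty N(s)\,ds$. Some $s\in[m^{-1/8},m^{-1/16}]$ therefore satisfies

$$sN(s)\le16W/\log m.\tag{2.17}$$

Round $s$ down to the grid. This leaves $N(s)$ unchanged and preserves (2.17).

Set $\phi_i=\log\max(\nu_i,s)$. Then $\mathrm{Var}\,\phi\le W/s$, and the number $R$ of runs is at most $N(s)+1$. Either some $\nu_i$ vanishes or $\sum\mu_i=x_m\ge m/2$. In both cases $\min\phi\le\log3$, so (2.7) gives

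$$-\log w(\phi)\le\log m+4m^{11/24}(\log m)W.\tag{2.18}$$

Put $\sigma_i'=\min(\sigma_i,s)$. For a run $\{a,\dots,b\}$, let
$$W_{a,b}=\sum_{a<i\le b}(\sigma'_{i-1}+\sigma'_i-2\nu_i).$$
Take any $r'$-packing $[A_i',B_i']$ of $(x_a,\dots,x_b)$. The numbers $B'_{i-1}-x_{i-1}$ and $x_i-A'_i$ are each at most $r'$, and their sum is at most $h_i$. Since $\nu_i\le\min(\sigma'_{i-1},\sigma'_i)$ on the run,

$$\sum_{i=a}^b\sigma'_i(B'_i-A'_i)\le\sum_{i=a}^b\nu_ih_i+r'W_{a,b}+2rs.$$

By (2.4), it follows that

$$\sum_{i=a}^b(\log\sigma'_i-\nu_ih_i)\le\Psi_{r'}(x_a,\dots,x_b)+r'W_{a,b}+2rs.\tag{2.19}$$

Let $W^+=W((\cdot-s)^+)$. The $W_{a,b}$ sum to at most $W-W^+$.

In (2.16), replace $\log\sigma_i$ by $\log\nu_i$ for high $i$, and by $\log\sigma_i'$ for low $i$. Each replacement loses at most $(\sigma_i-\nu_i)/s$, for a total of at most $W/s$. Apply (2.19), and keep the single term $(s,\phi)$ in $M_m$. With $H_0=\sum_{i\text{ low}}h_i$, we get

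$$\begin{aligned}I(G)\le{}&\log M_m(x)-\log w(\phi)+m^{1/3}+W/s\\&+R\,(2rs+\log Q(p))+pH_0/r'-\varepsilon rW-r'W^+.\end{aligned}\tag{2.20}$$

STEP 5 (upper bound). Apply (2.15) with $\chi=1_{(s,\infty)}$. Since $\sigma_i\le s$ implies $\mu_i\ge m^{1/16}$, (2.14) gives

$$H_0=\sum(A_i-B_{i-1})+\sum_{\sigma_i\le s}\mu_i+rN(s)\le(1+o(1))I(G)+rN(s).$$

Insert this bound, (2.18) and $R\le N(s)+1$ into (2.20). Since $rs\to\infty$, (2.17) shows that all positive multiples of $W$ and $N(s)$ add up to $o(r)W$. They are absorbed by $-\varepsilon rW$.

If $R=0$, the terms in $R$ and $H_0$ are absent, and $I(G)\le L+O(L^{1/3})$. If $R\ge1$, then
$$W^+\ge\max_i\sigma_i-s\ge m/x_m-s\ge1-\varepsilon,$$
and so
$$I(G)\Big(1-\frac{p+o(1)}{r'}\Big)\le L-(1-\varepsilon-o(1))r'.$$
Since $(1-\varepsilon)r'^2/L\to(1-\varepsilon)^3\beta^2>p$, this forces $I(G)\le L$.

Finally, let $\theta$ be the phase of the window. The function $u\mapsto\min(u,\theta)+G((u-\theta)^+)$ on $[0,k]$ costs at most $I(G)$ and lies within $r+2$ of $X^t$. By Lemma 2.1, $\mathrm{Out}_n(d_U)\le(r+O(L^{1/3}))/L=(\beta+o(1))L^{-1/2}$. □

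## 3. Rates of covering

**THEOREM 3.1.** *Under (S), $\displaystyle\lim_{n\to\infty}(2na_n)^{1/2}\,\mathrm{In}_n(d_S)=1$ almost surely.*

**THEOREM 3.2.** *Under (S), $\displaystyle\lim_{n\to\infty}\mathrm{In}_n(d_U)=1/3$ almost surely.*

Both lower bounds come from the function

$$G^*(u)=L\min(u,1)+(u-1)^+,\qquad I(G^*)=l(L)\le L.\tag{3.1}$$

The work lies in showing that no function is asymptotically harder to approximate. We begin with a criterion for closeness in $d_S$.

**LEMMA 3.1.** *Let $G\in\mathcal G(k)$, $m=\lceil k\rceil$ and $x_1\le\dots\le x_m$. Assume the following.*

*(i) There are $0<t_1\le\dots\le t_m\le k$ with $|t_i-i|\le\tau$ and $|G(t_i)-x_i|<R$.*

*(ii) Each value $G(u)$, $0<u\le k$, is at distance less than $R$ from some $x_i$.*

*Then some increasing homeomorphism $\lambda$ of $[0,k]$ satisfies $\|\lambda-\mathrm{id}\|\le\tau+2$ and $|G(\lambda(u))-x_{\lceil u\rceil}|\le R$ on $(0,k]$.*

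PROOF. By left continuity, we may move the $t_i$ slightly to the left so that they are distinct. For $1\le i<m$, put

$$\lambda(i)=\max\big(t_i,\ \sup\{u:G(u)\le x_{i+1}-R\}\big).$$

Left continuity at $t_{i+1}$ gives $\lambda(i)\in[t_i,t_{i+1})$. Set $\lambda(0)=0$ and $\lambda(k)=k$, and interpolate linearly.

Let $\lambda(i-1)<u\le\lambda(\min(i,k))$. Then $G(u)>x_i-R$, by construction if $i>1$ and by (ii) if $i=1$. If $u\le t_i$, then $G(u)<x_i+R$ by (i). Otherwise, either $i=m$ or $G(u)\le x_{i+1}-R$. In both cases the point supplied by (ii) has index at most $i$, and again $G(u)<x_i+R$. □

**LEMMA 3.2.** *Let $m=\lceil k\rceil$, $r=L(2k)^{-1/2}$ and $b=L^{4/9}$. For every $G\in\mathcal G(k)$ with $I(G)\le L-3b$, there is a Borel set $\Omega\subset[0,G(k)+b]^m$ with $P_m(\Omega)\ge e^{-L+b}$ whose elements satisfy (i) and (ii) with $R=r+b+1$ and $\tau=(1+o(1))(k/2)^{1/2}$.*

PROOF. Since $I(G)<\infty$, the function $G$ is strictly increasing. We use the inequality

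$$\int_{\{G\in O\}}\dot G\le|O|.\tag{3.2}$$

It is clear for intervals $O$, and hence holds for all Borel sets.

*Thin values.* Let $D=L^{2/5}$. Call $y\in G((0,k])$ *thin* if $|G^{-1}([y-r,y+r])|\le3D$. Choose a thin $y_1$ within 1 of the infimum of the thin values. Given $y_j$, choose $y_{j+1}$ in the same way among the thin values above $y_j+2r$. This produces $N\ge0$ points, and the intervals $[y_j-1,y_j+2r]$ cover all thin values.

Let $O=\bigcup_{1<j<N}[y_j-r,y_j+r]$, a disjoint union inside $[0,G(k)]$. Apply (2.4) with $\rho=1/r$ on $\{G\in O\}$ and $\rho=1$ elsewhere. With (3.2), this gives
$$L\ge2(r-1)(N-2)-3DN\log r.$$
Consequently,

$$N\le(1+o(1))L/(2r)=(1+o(1))(k/2)^{1/2}.\tag{3.3}$$

Let $K_j$ be the interval of length $b$ with right endpoint $\min(y_j+r,G(k)+b)$. Then $K_j\subset[y_j,y_j+r]$. Each point of $K_j$ is within $r+b$ of every value of $G$ in $[y_j-1,y_j+2r]$.

*The other points.* Split $m'=m-N$ into $\lceil L^{1/3}\rceil$ nearly equal integers $m_q$. Split $[0,k]$ into consecutive intervals of lengths $km_q/m'$, and place $m_q$ independent uniform points in the $q$th. Denote the ordered points by $\xi_1<\dots<\xi_{m'}$. Their joint density is a constant $C$ on its support, and Stirling's formula gives
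$$-\log C\ge k-N-O(L^{1/3}\log L).$$

Let $\mathcal E$ be the event that $|\xi_i-ik/m'|\le D$ for all $i$. The empirical distribution function $F_q$ of $m_q$ independent uniform $(0,1)$ variables satisfies $P(\|F_q-\mathrm{id}\|>z)\le2e^{-2m_qz^2}$ [Massart (1990)]. Since $D^2/m_q$ is of order $L^{2/15}$, we get $P(\mathcal E^c)\le L^{-2}$. On $\mathcal E$, every subinterval of $[0,k]$ longer than $3D$ contains some $\xi_i$, and every other subinterval contains at most $6D$ of them.

Put $\Lambda=\sum\log\dot G(\xi_i)$. By Lemma 2.1,
$$E\Lambda=\frac{m'}k\int_0^k\log\dot G=\int_0^k\log\dot G+O(N+1).$$
Since $(\log^+z)^2\le z$, we have $E(\Lambda^+)^2=O(L^2)$. By the Cauchy–Schwarz inequality, $E(\Lambda^+;\mathcal E^c)=O(1)$, and so $E(\Lambda\mid\mathcal E)\ge E\Lambda-O(1)$.

Let $\Omega'$ be the Borel set of vectors $(G(\xi_i))_{i\le m'}$ that arise on $\mathcal E$. By (3.2), $|\Omega'|\ge C^{-1}E(e^\Lambda;\mathcal E)$. Jensen's inequality now gives

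$$\log|\Omega'|\ge\int_0^k(1+\log\dot G)-O(N)-O(L^{1/3}\log L).\tag{3.4}$$

*Merging.* Add one point of each $K_j$ to a vector of $\Omega'$, and sort the result. Let $\Omega$ be the set of vectors so obtained. This map is piecewise a permutation of coordinates, and it is at most $(6D+1)^N$-to-one. Hence
$$|\Omega|\ge|\Omega'|\,\big(b/(6D+1)\big)^N.$$
As $b/D\to\infty$, the last factor absorbs the term $O(N)$ in (3.4). Therefore

$$P_m(\Omega)\ge e^{-G(k)-b}|\Omega|\ge\exp\big(-I(G)-b-O(L^{1/3}\log L)\big)\ge e^{-L+b}.$$

Condition (ii) holds through the added points for thin values, and through the points $G(\xi_i)$ for all other values. For (i), let $t_1\le\dots\le t_m$ list the times $\xi_i$ and $G^{-1}(y_j)$. Then $|t_i-i|\le N+D+1$. Sorting two lists does not increase the largest distance between matched terms, so $|G(t_i)-x_i|\le r$. Now use (3.3). □

**PROOF OF THEOREM 3.1.** Suppose that $v_n(t;\cdot)$ is at $d_S$-distance less than $\varepsilon$ from $G^*(k\,\cdot)/L$. Then the values of $X^t$ on $[0,1+k\varepsilon]$ come within $\varepsilon L$ of every point of $[0,L]$. There are at most $k\varepsilon+3$ such values, so $2\varepsilon(k\varepsilon+3)\ge1$. This proves the lower bound.

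For the upper bound, let $b=L^{4/9}$. By Lemma 2.1, at the price of an error $O(b/L)$, it suffices to treat functions with $I(G)\le L-3b$.

On $(0,k]$, the function $\lceil G\rceil$ takes each of its values on a nondegenerate interval that is open on the left and closed on the right. Define the *type* of $G$ as the list of these values, together with the integer parts of the right endpoints. There are at most $(k+2)^{O(L)}\le\exp(L^2)$ types. Two functions of the same type differ by at most 1 after a time change of size at most 1.

Choose one function of each type, and apply Lemmas 3.2, 2.3 and 3.1 in turn. Almost surely, for all large $n$,

$$\mathrm{In}_n(d_S)\le\max\Big\{\frac{r+O(b)}L,\ \frac{(1+o(1))(k/2)^{1/2}}k\Big\}=(1+o(1))(2k)^{-1/2}.\qquad\square$$

In the uniform distance, the obstruction is that $X^t$ is constant on the cells $C_i=(\theta+i-1,\theta+i]\cap[0,k]$, $1\le i\le\lceil k-\theta\rceil$. Put

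$$\varrho(G,\theta)=\max\Big\{G(\theta),\ \tfrac12\max_i\operatorname{osc}(G;C_i)\Big\}.$$

Every window of phase $\theta$ satisfies $\|X^t-G\|\ge\varrho(G,\theta)$. The next lemma shows that this bound is asymptotically attained.

**LEMMA 3.3.** *Almost surely, uniformly over $G\in\mathcal G(k)$ with $I(G)\le L$,*
$$\inf_t\|X^t-G\|=\inf_\theta\varrho(G,\theta)+O(L^{2/3}).$$

PROOF. Let $b=L^{2/3}$. Both infima are 1-Lipschitz in $G$, so by Lemma 2.1 we may assume $I(G)\le L-3b$. Fix $\theta$, let $m=\lceil k-\theta\rceil$, and let $y_i$ be the midpoint of the range of $G$ on $C_i$.

Cover $[0,G(k)]$ by $O(L^{1/3})$ bins $[(q-1)b,qb)$. Suppose that bin $q$ contains $m_q$ of the $y_i$, and that $G$ spends time $\tau_q$ in it. By monotonicity, $m_q=\tau_q+O(1)$. Stirling's formula, Jensen's inequality and (3.2) give

$$\log\frac{b^{m_q}}{m_q!}=\tau_q\Big(1+\log\frac b{\tau_q}\Big)+O(\log L)\ge\int_{\{G\in\text{bin }q\}}(1+\log\dot G)-O(\log L).$$

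Let $\Omega$ be the set of increasing vectors with each $x_i$ in the bin of $y_i$. Its volume is $\prod_q b^{m_q}/m_q!$. Thus
$$P_m(\Omega)\ge\exp\big(-I(G)-b-O(L^{1/3}\log L)\big)\ge e^{-L+b}.$$

As $G$ and $\theta$ vary, at most $(k+3)^{O(L^{1/3})}$ different sets $\Omega$ arise. Lemma 2.3 supplies an index $j\ge1$ for each of them. The window $t=(j-\theta)/n$ then has $\|X^t-G\|\le\varrho(G,\theta)+b+1$. □

**PROOF OF THEOREM 3.2.** For the function (3.1) and every $\theta$,
$$\varrho(G^*,\theta)\ge L\max\{\theta,(1-\theta)/2\}\ge L/3.$$
This is the lower bound.

Now let $I(G)\le L$, and regard $dG$ as a measure on $[0,k)$. By (2.4) with $\rho=1/L$, we have $l(z)\ge(1-1/L)z-\log L$. Hence

$$dG(E)\le L+O(\log L)\quad\text{whenever }|E|\le2.\tag{3.5}$$

If $\varrho(G,0)\le L/3$, take $\theta=0$. Otherwise some interval $(i-1,i)$ has mass greater than $2L/3$. Let $u=i-1+\theta$ be the largest point with $dG[i-1,u)\le L/3$. Then $0\le\theta<1$, and both $[i-1,u]$ and $[u,i)$ have mass at least $L/3$.

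The interior of each cell of phase $\theta$ is disjoint from one of these two sets. By (3.5), its mass is at most $2L/3+O(\log L)$. If $i=1$, then $G(\theta)\le L/3$ by the choice of $u$. If $i>1$, then $[0,\theta)$ is disjoint from $(i-1,i)$, so $G(\theta)\le L/3+O(\log L)$.

In all cases $\varrho(G,\theta)\le L/3+O(\log L)$. Lemma 3.3 completes the proof. □

## 4. Consequences

### 4.1. Hausdorff distances

The Hausdorff distance between the set of increment functions and $\Gamma_{c_n}$ is the larger of $\mathrm{Out}_n$ and $\mathrm{In}_n$. The four theorems therefore give the following.

**COROLLARY 4.1.** *Under (S), this distance is almost surely asymptotic to $(2na_n)^{-1/2}$ for $d_S$, and tends to $1/3$ for $d_U$.*

The map $g\mapsto(c_n/c)g$, its inverse and Lemma 2.1 show that $\Gamma_c$ and $\Gamma_{c_n}$ are at uniform Hausdorff distance $O(|c_n-c|)$. So Theorem 3.2, and the convergence to zero of the other three errors, hold for $\Gamma_c$ under (S) alone. The three exact rates hold for $\Gamma_c$ whenever $c_n-c=o((\log n\log\log n)^{-1/2})$. This includes the choice $na_n=\lfloor c\log n\rfloor$.

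### 4.2. Uniform approximation of a single function

**COROLLARY 4.2.** *Assume (S), and let $g\in\Gamma_c$. If $g$ has at most one discontinuity, then $\inf_t\|v_n(t;\cdot)-g\|\to0$ almost surely. When $na_n=c\log n$, this condition on $g$ is also necessary.*

PROOF. Let $G(u)=Lg(u/k)$. If $g$ is continuous except possibly at $s_0$, choose $\theta$ with $ks_0\in\theta+\mathbb Z$. Then $\varrho(G,\theta)=o(L)$. Lemma 3.3 and Section 4.1 give the convergence.

Suppose instead that $g$ has jumps of size at least $\eta>0$ at $s_1<s_2$. If $k(s_2-s_1)$ is not an integer, then for each $\theta$ one of $ks_1,ks_2$ lies in $[0,\theta)$ or in the interior of a cell. Hence $\varrho(G,\theta)\ge\eta L/2$ for every $\theta$. When $k=c\log n$, this happens for infinitely many $n$. □

### 4.3. Comparison with the Lévy metric

Let $d_L$ be the Lévy distance, with functions extended as constants on each side of $[0,1]$. The next bound shows that the slower rates in Theorems 2.1 and 2.2 are caused by the change of metric.

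**PROPOSITION 4.1.** *Under (S), $\mathrm{Out}_n(d_L)=O((\log n)^{-2/3}\log\log n)$ almost surely.*

PROOF. Repeat Step 2 of the proof of Theorem 2.1 with $y_i=h_i$, $f_\rho(h)=\rho e^{-\rho h}$, $\gamma=0$ and $\tau=2m^{1/3}\log m$. The derivation of (2.11) is unchanged, and it gives $I(G)\le L+O(L^{1/3})$.

The function $\tilde G(u)=G(mu/k)$ equals $x_i+1$ at $ku_i/m$, a point within $\tau+1$ of $i$. By monotonicity,
$$X^t(u-\tau-3)-2\le\tilde G(u)\le X^t(u+\tau+3)+2.$$
Since $I(\tilde G)=I(G)+O(1)$, Lemma 2.1 completes the proof. □

### 4.4. Conclusion

For the Skorohod and uniform distances, the upper and lower bounds match, constants included, in both halves of Theorem A. The constant $\kappa$ is determined by (2.1) and (2.2), but we have no closed form for it. Lemma 2.4 places it between $0.527$ and $1.131$.
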